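# The Logarithmic Term of PAC-Bayesian Bounds for Smooth Deep Gaussian Processes on a Replicated Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Föll and Steinwart study PAC-Bayesian bounds for deep Gaussian processes (DGPs) when $K$ fixed states are each measured $N$ times. We ask how the optimized bound depends on the depth, the widths and the true response. For smooth stationary layers with fixed hyperparameters and a Gaussian loss, its $\log N$ term is a sum over the level sets of the response. For posteriors that are independent across layers, we compute this term exactly, for all depths, widths and patterns of ties. For unrestricted posteriors, and hence for the marginal likelihood, we compute it exactly when the sizes of the level sets lie in an explicit set. This set contains $1$, has density one for every architecture, and contains all sizes when the hidden widths are one. With hidden widths $D_1,\dots,D_L$, a large level set of $n$ states costs of order $n^{\prod_l D_l/(D_l+1)}$, where a shallow GP pays $n$. Whenever the term is exact, we also obtain an oracle inequality with rate $\log\log N/N$.

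**Keywords:** PAC-Bayesian theory, Deep Gaussian processes, Variational approximations, Learning coefficient, Vandermonde determinants

## 1. Introduction

In the design of Föll and Steinwart (2019), an experimenter fixes $K$ states and measures all of them $N$ times. They show that minimizing a PAC-Bayesian bound for a DGP maximizes the variational lower bound (ELBO). They also give an oracle inequality with remainder $O(N^{-1/2})$ and an additional term that does not vanish. The value of the optimized bound is left implicit.

The design suggests a question. A DGP enters only through its $K$ output values, so after $N$ repetitions it has to fit $K$ numbers. A shallow GP pays $\frac12\log N$ for each. Can hidden layers change this price, and does the variational bound see the change?

They can, when states share a response, as on a plateau. A hidden layer gathers such states into a small cluster, and the next layer then only has to be flat to a finite order at one point. Further layers repeat the saving. We show that this mechanism is optimal among all posteriors that are independent across layers. It is also optimal among all posteriors, under a condition on the sizes of the level sets.

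The two classes of posteriors behave differently. Without ties, the marginal likelihood pays $\frac12\log N$ per state at every depth. The best factorized posterior with $L\le D+1$ hidden layers of width $D$ pays $1+D(L+1)/2$ times as much. On large level sets the two coefficients approach each other.

## 2. Related Work on DGPs and evidence asymptotics

DGPs were introduced by Damianou and Lawrence (2013). The usual variational family is independent across layers (Salimbeni and Deisenroth, 2017). Ustyuzhaninov et al. (2020) and Perlino et al. (2026) describe uncertainty that this family cannot represent. Dunlop et al. (2018) and Kozdoba and Mannor (2026) study the prior at large depth. Finocchio and Schmidt-Hieber (2023) prove nonparametric contraction rates, and Aurzada and Lifshits (2009) treat small deviations of iterated self-similar processes. We know of no earlier determination of the coefficients considered here.

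For analytic parametric models, the $\log N$ coefficient of the evidence is a real log canonical threshold (Watanabe, 2009). Wang and Yang (2026) put this threshold into PAC-Bayesian bounds. Variational analogues go back to Watanabe and Watanabe (2006).

The closest computations concern tanh networks with one hidden layer. Watanabe (2001) bounds the threshold by shrinking the hidden weights and counting Taylor coefficients. Watanabe (2026) deduces an upper bound of order $H^{M/(M+1)}$ for $H$ units and $M$ inputs. One step of our construction follows this idea. Aoyagi and Watanabe (2005) find the exact value for one input and one output, and our formula for a single hidden layer of width one is a variant of theirs. The underlying Vandermonde singularities are studied by Aoyagi (2008).

Our main contribution is the matching lower bound, through any number of nonlinear layers and in any width. It uses entropy inequalities in place of resolution of singularities. Lemma 1 is an entropic counterpart of degeneration to a leading monomial (compare Demailly and Kollár, 2001). Lemma 3 uses test functions in the manner of local nondeterminism (Pitt, 1978).

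## 3. PAC-Bayesian Theory: Notation and Definitions

We observe iid vectors $\mathbb D=(y^1,\dots,y^N)$ from a distribution $P_K$ on $\mathbb R^K$ with mean $\mu$. The entries of one vector may be dependent. The *level sets* $I_c$ partition $\{1,\dots,K\}$ according to the value of $\mu_k$. We write $K_c=|I_c|$, and $\mu_{(c)}$ for the common value on $I_c$.

A prediction $F\in\mathbb R^K$ has loss $-\log\mathcal N(y\mid F,\sigma^2I)$, with $\sigma>0$ fixed. Its empirical and true risks are $\mathcal L_{\mathbb D}(F)$ and $\mathcal L_{P_K}(F)$.

For a prior $\pi$ and $\lambda>0$, the bound of Alquier et al. (2016) depends on the posterior $Q$ only through $\lambda\mathbf E_Q\mathcal L_{\mathbb D}(F)+\mathbf{KL}(Q\|\pi)$. We study this part of the bound. Let $\mathcal G_1$ be the class of all posteriors, and $\mathcal G_0$ the class of those that are independent across layers. For $\iota\in\{0,1\}$ put

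$$\mathcal B_\iota(\lambda)=\inf_{Q\in\mathcal G_\iota}\Big\{\lambda\,\mathbf E_Q\big[\mathcal L_{\mathbb D}(F)-\mathcal L_{\mathbb D}(\mu)\big]+\mathbf{KL}(Q\|\pi)\Big\}.$$

The log marginal likelihood is $-N\mathcal L_{\mathbb D}(\mu)-\mathcal B_1(N)$ (Germain et al., 2016), and the best factorized ELBO is $-N\mathcal L_{\mathbb D}(\mu)-\mathcal B_0(N)$. Thus $\mathcal B_0(N)-\mathcal B_1(N)$ is the divergence from $\mathcal G_0$ to the Bayesian posterior.

## 4. The Deep Gaussian Process model

Fix $L\ge1$ and hidden widths $D_1,\dots,D_L$, and put $D_{L+1}=1$. The parameter is $(h^{(1)},f^{(2)},\dots,f^{(L+1)})$, with prior $\pi=\pi_1\otimes\dots\otimes\pi_{L+1}$. Here $h^{(1)}\in(\mathbb R^{D_1})^K$, $f^{(l+1)}:\mathbb R^{D_l}\to\mathbb R^{D_{l+1}}$, and

$$h^{(l+1)}_k=f^{(l+1)}\big(h^{(l)}_k\big),\qquad F=h^{(L+1)}.$$

In the usual DGP, $h^{(1)}_k=f^{(1)}(x_k)$ for distinct states $x_k$. Keeping only these values of $f^{(1)}$ changes neither infimum.

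**Assumption 1 (A1) [Smooth stationary layers].** The coordinates of each $f^{(l)}$, $l\ge2$, are independent centred stationary GPs. Each has a spectral density that has moments of all orders and is bounded away from zero near the origin.

**Assumption 2 (A2) [First layer].** The prior density of $h^{(1)}$ satisfies $C^{-1}e^{-C|h|^2}\le p(h)\le Ce^{-|h|^2/C}$ for some $C$.

**Assumption 3 (A3) [Data].** $P_K$ has finite second moments.

Squared exponential and spectral mixture kernels satisfy (A1), and as first layers they give (A2). The setting differs from that of Föll and Steinwart in three ways: our layers are exact GPs, their hyperparameters are fixed, and our loss scores only the observed output. Recurrence and hidden noise are treated in Corollary 5.

## 5. The logarithmic term of the bound

List the multi-indices $\alpha\in\mathbb N_0^D$ by increasing degree $|\alpha|$. Let $W_D(j)$ be the sum of the degrees of the first $j$, interpolated linearly between integers. For example, $W_1(j)=\binom j2$ at integers. The function $W_D$ is an increasing bijection from $[1,\infty)$ onto $[0,\infty)$. For $n\ge1$ define

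$$n_1=n,\qquad D_{l+1}W_{D_l}(n_{l+1})=D_l\,(n_l-\iota)\quad(1\le l\le L),\qquad \kappa_\iota(n)=n_{L+1}.\tag{1}$$

The three theorems below assume (A1)–(A3). They hold almost surely as $N\to\infty$, for any $\lambda=\lambda_N\to\infty$ with $\lambda\le N$. The model and $\mu$ stay fixed.

**Theorem 1. (Factorized posteriors)** *For all depths, widths and level sets,*
$$\mathcal B_0(\lambda)=\tfrac12\sum_c\kappa_0(K_c)\log\lambda+O(\log\log\lambda).$$
*This value is attained, up to the remainder, by Gaussian factors with finitely many inducing variables, namely function values and derivatives.*

So no non-Gaussian factors can improve the coefficient while the layers remain independent.

For unrestricted posteriors we need a definition. Call a real number $j\ge1$ *$D$-admissible* if $D=1$, or $j=1$, or for some integer $m$

$$j=\binom{m+D-1}{D}+\phi\binom{m+D-1}{D-1},\qquad \frac{5D^2}{m}\le\phi\le1-\frac{5D^2}{m}.$$

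The last condition says that position $j$ in the list is not near either end of the block of degree $m$. Call a size $n\in\mathbb N$ *regular* if every $n_{l+1}$ in (1), with $\iota=1$, is $D_l$-admissible.

Let $\underline\kappa(n)$ be the result of the following rounded recursion: start from $n_1=n$, and take for $n_{l+1}$ the largest $D_l$-admissible $j$ with $D_{l+1}W_{D_l}(j)\le D_l(n_l-1)$. For regular $n$ we have $\underline\kappa(n)=\kappa_1(n)$.

**Theorem 2. (All posteriors)** *If every $K_c$ is regular, then*
$$\mathcal B_1(\lambda)=\tfrac12\sum_c\kappa_1(K_c)\log\lambda+O(\log\log\lambda).$$
*For arbitrary sizes, "$\le$" still holds, and "$\ge$" holds with $\underline\kappa$ in place of $\kappa_1$.*

Some restriction is necessary. The coefficient never exceeds $K/2$ (Appendix A), whereas $\kappa_1(2)=D_1+1$ when $L=1$. Our condition is generous only asymptotically: if some width exceeds one, regular sizes other than $1$ can be very large.

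**Proposition 3. (The coefficients)**

*(a) The size $1$ is regular, and $\kappa_1(1)=1$. If all widths are one, every size is regular. For every architecture, the regular sizes have natural density one.*

*(b) As $n\to\infty$, we have $\underline\kappa(n)\sim\kappa_1(n)\sim\kappa_0(n)\sim\gamma n^\rho$. Here $\rho=\prod_{l=1}^LD_l/(D_l+1)$, and $\gamma>0$ depends only on the widths. In width one, $\gamma n^\rho=2(n/2)^{2^{-L}}$.*

*(c) The difference $\kappa_0(n)-\kappa_1(n)$ is positive and tends to zero as $n\to\infty$.*

*(d) If all hidden widths equal $D$, then*
$$\kappa_0(1)=\begin{cases}1+D(L+1)/2,&L\le D+1,\\[2pt] \binom{D+2}2-D\,2^{D-L},&L\ge D+1.\end{cases}$$

The lower bound behind Theorems 1 and 2 applies to the divergence alone. It therefore also controls the risk.

**Theorem 4. (Oracle inequality)** *Let $\iota=0$, or let $\iota=1$ and every $K_c$ be regular. If $Q_\lambda\in\mathcal G_\iota$ attains $\mathcal B_\iota(\lambda)$ up to an additive constant, then*
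$$\mathbf{KL}(Q_\lambda\|\pi)=\tfrac12\sum_c\kappa_\iota(K_c)\log\lambda+O(\log\log\lambda),$$
$$\mathbf E_{Q_\lambda}\mathcal L_{P_K}(F)-\inf_{F\in\mathbb R^K}\mathcal L_{P_K}(F)=O\Big(\frac{\log\log\lambda}{\lambda}\Big).$$

At $\lambda=N$ the excess risk is $O(\log\log N/N)$, with no residual term.

Finally, consider the recurrent DGP of Mattos et al. (2016) with horizon $H$, where $k$ is time. Each hidden layer is a scalar sequence. Its $k$-th value is a GP, evaluated at its previous $H$ values and at inputs from the layer below, plus independent Gaussian noise of fixed positive variance. Initial values are independent standard normals, and all GPs satisfy (A1). The output is $F_k=f(h_k,\dots,h_{k-H+1})$, where $h=(h_{2-H},\dots,h_K)$ is the last hidden sequence.

We draw the hidden sequences once, for all $N$ measurements. The class $\mathcal G_0$ now requires $h$ and $f$ to be independent.

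**Corollary 5. (Recurrent DGPs)** *Assume (A3). For any number of recurrent layers, the following holds.*

*(a) If $H=1$, Theorems 1, 2 and 4 hold with the coefficients for $L=1$, $D_1=1$.*

*(b) If $\mu$ is constant, then for both $\iota$ the lower and upper limits of $2\mathcal B_\iota(\lambda)/\log\lambda$ equal*
$$(1+o(1))\Big(\frac{(H+1)K}{H\,(H!)^{1/H}}\Big)^{H/(H+1)}\qquad\text{as }K\to\infty.$$

In these cases hidden noise removes the effect of depth, and the horizon acts as a width.

### 5.1 Numerical values

The table shows $\kappa_1(n)\,/\,\kappa_0(n)$ in width one, computed from (1). A shallow GP has coefficient $n$.

| $n$ | $L=1$ | $L=2$ | $L=3$ | $L=4$ |
|---|---|---|---|---|
| 1 | 1 / 2 | 1 / 2.5 | 1 / 2.75 | 1 / 2.88 |
| 4 | 3 / 3.33 | 2.5 / 3.11 | 2.25 / 3.04 | 2.13 / 3.01 |
| 100 | 14.57 / 14.64 | 5.71 / 5.93 | 3.57 / 3.98 | 2.79 / 3.33 |

## 6. Conclusion

On a replicated design, depth lowers the optimized bound by merging states with equal response. Factorized posteriors capture this saving on large level sets, but pay extra for each untied state. We have not determined the unrestricted coefficient at irregular sizes, nor the coefficient of $\log\log\lambda$. Our constants are not uniform in $K$.

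## References

- P. Alquier, J. Ridgway, N. Chopin. On the properties of variational approximations of Gibbs posteriors. *JMLR* 17, 2016.
- M. Aoyagi. Log canonical threshold of Vandermonde matrix type singularities and learning theory. *RIMS Kôkyûroku* 1618, 2008.
- M. Aoyagi, S. Watanabe. Resolution of singularities and the generalization error with Bayesian estimation for layered neural network. *IEICE Trans.*, 2005.
- F. Aurzada, M. Lifshits. On the small deviation problem for some iterated processes. *Electron. J. Probab.* 14, 2009.
- A. Damianou, N. Lawrence. Deep Gaussian processes. *AISTATS*, 2013.
- J.-P. Demailly, J. Kollár. Semi-continuity of complex singularity exponents and Kähler–Einstein metrics on Fano orbifolds. *Ann. Sci. ENS* 34, 2001.
- M. Dunlop, M. Girolami, A. Stuart, A. Teckentrup. How deep are deep Gaussian processes? *JMLR* 19, 2018.
- G. Finocchio, J. Schmidt-Hieber. Posterior contraction for deep Gaussian process priors. *JMLR* 24, 2023.
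- R. Föll, I. Steinwart. PAC-Bayesian bounds for deep Gaussian processes. arXiv:1909.09985, 2019.
- P. Germain, F. Bach, A. Lacoste, S. Lacoste-Julien. PAC-Bayesian theory meets Bayesian inference. *NeurIPS*, 2016.
- M. Kozdoba, S. Mannor. How deep are deep GPs, really? arXiv:2606.08218, 2026.
- C. Mattos et al. Recurrent Gaussian processes. *ICLR*, 2016.
- F. Perlino, O. Hamelijnck, A. Johansen, T. Damoulas. Deep Gaussian processes on directed acyclic graphs. arXiv:2607.09645, 2026.
- L. Pitt. Local times for Gaussian vector fields. *Indiana Univ. Math. J.* 27, 1978.
- H. Salimbeni, M. Deisenroth. Doubly stochastic variational inference for deep Gaussian processes. *NeurIPS*, 2017.
- I. Ustyuzhaninov et al. Compositional uncertainty in deep Gaussian processes. *UAI*, 2020.
- C. Wang, Y. Yang. PAC-Bayes bounds for Gibbs posteriors via singular learning theory. arXiv:2604.17219, 2026.
- K. Watanabe, S. Watanabe. Stochastic complexities of Gaussian mixtures in variational Bayesian approximation. *JMLR* 7, 2006.
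- S. Watanabe. Learning efficiency of redundant neural networks in Bayesian estimation. *IEEE Trans. Neural Netw.* 12, 2001.
- S. Watanabe. *Algebraic Geometry and Statistical Learning Theory.* Cambridge, 2009.
- S. Watanabe. A statistical difference between single-layer learning and hierarchical learning in wide neural networks. arXiv:2607.23397, 2026.

# Appendix

Throughout, $T=\log\lambda$ is large, and constants $C$ do not depend on $\lambda$ or $Q$. The chain rule gives $\mathbf{KL}(Q\|\pi)=\sum_l\mathbf{KL}_l$. Here $\mathbf{KL}_l$ is the expected divergence from $\pi_l$ of the law of layer $l$ given the earlier layers.

## A. The upper bound

**Proposition A.** *There is $Q\in\mathcal G_\iota$ with $\mathbf E_Q|F-\mu|^2\le C/\lambda$ and $\mathbf{KL}(Q\|\pi)\le\frac T2\sum_c\kappa_\iota(K_c)+C$.*

**Proof.** For integer $j$,
$$mj-W_D(j)\le\sum_\alpha(m-|\alpha|)_+=\binom{m+D}{D+1}.$$
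Equality holds at both $j$ and $j+1$ when $m$ is the degree of the $(j+1)$-st multi-index. So for each level set, (1) provides integers $m_l=m_{l,c}\ge1$ with

$$D_{l+1}\binom{m_l+D_l}{D_l+1}=m_lD_{l+1}n_{l+1}-D_l(n_l-\iota).\tag{2}$$

Put $\delta_{L+1,c}=\lambda^{-1/2}$, $\delta_{l,c}=\delta_{l+1,c}^{1/m_{l,c}}$ and $t_{l,c}=-\log\delta_{l,c}$.

*Construction.* For $l\le L$ fix disjoint closed unit cubes $B_{l,c}\subset\mathbb R^{D_l}$. The anchor $A_{l,c}$ is the centre of $B_{l,c}$ if $\iota=0$, and an independent uniform point of $B_{l,c}$ if $\iota=1$. Put $A_{L+1,c}=\mu_{(c)}$. Each $\xi$ below is a new standard normal vector.

Let $h^{(1)}_k=A_{1,c}+\delta_{1,c}\xi$ for $k\in I_c$. When $\iota=1$, omit the noise for one state in each level set.

For layer $l+1$, take the inducing variables $U_{c,\alpha}=\partial^\alpha f^{(l+1)}(A_{l,c})$ with $|\alpha|<m_{l,c}$, and give them the law

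$$U_{c,\alpha}=1_{\{\alpha=0\}}A_{l+1,c}+\delta_{l,c}^{\,m_{l,c}-|\alpha|}\xi.$$

When $\iota=1$ and $l<L$, omit the noise for $\alpha=0$. Given $U$, the layer follows its conditional prior. For $\iota=1$ the anchors $A_{l,c}$ are hidden values of the chosen states, so they are functions of the earlier layers. For $\iota=0$ we obtain a product of Gaussian measures.

*Divergence.* Distinct derivatives at distinct points have a nonsingular prior covariance, because the functions $\omega^\alpha e^{i\omega\cdot z}$ are linearly independent on any ball. By compactness of the cubes, the prior covariance of $U$ and its inverse are uniformly bounded.

Each divergence is therefore at most a constant minus the entropy of the prescribed variables. For the first layer this uses (A2). Level set $c$ contributes $D_1(K_c-\iota)t_{1,c}$ to $\mathbf{KL}_1$. To $\mathbf{KL}_{l+1}$ it contributes
$$D_{l+1}\binom{m_l+D_l}{D_l+1}t_{l,c}-\iota1_{\{l<L\}}D_{l+1}t_{l+1,c}.$$
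By (2), the contributions telescope to $n_{L+1}t_{L+1,c}=\kappa_\iota(K_c)T/2$.

*Error.* Condition on the earlier layers. Then $f^{(l+1)}$ is the sum of two terms. The first is a combination of derivatives of the covariance functions, with coefficients bounded in every $L^p$. The second is a centred Gaussian process whose derivatives have at most their prior variance. Hence $\sup_z\|\partial^\beta f^{(l+1)}(z)\|_p\le C_{p,\beta}$.

Taylor's formula with integral remainder gives, for fixed $v$,
$$\|f^{(l+1)}(A_{l,c}+v)-A_{l+1,c}\|_p\le C_p(\delta_{l,c}+|v|)^{m_{l,c}}.$$
Insert $v=h^{(l)}_k-A_{l,c}$. Induction on $l$ gives $\|h^{(l)}_k-A_{l,c}\|_p\le C_p\delta_{l,c}$ for all $p$ and all $k\in I_c$. The case $l=L+1$, $p=2$ is the claim. ∎

The construction does not need the $\mu_{(c)}$ to be distinct. Applied to singletons with $\iota=1$, it gives the bound $KT/2+C$.

## B. Entropy and determinants

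For a random vector $Y$ in a cube $[-T,T]^d$, let $S(Y)$ be the divergence of its law from the uniform law on the cube. Let $S(Y\mid X)$ be the average of this quantity over the conditional laws given $X$.

The quantity $S$ is nonnegative, is convex in the law, obeys the chain rule, and increases under conditioning. In particular $S(Y,Y')\ge S(Y)+S(Y')$. Write $\log^-u=\max(0,-\log u)$ and $\varphi(t)=t+1+2\log(3+t)$.

**Lemma 1. (Leading monomials)** *Let $p(X,y)$ be a polynomial in $y\in\mathbb R^d$ with coefficients depending on $X$. Let $a(X)y^\beta$ be its leading term in the lexicographic order with $y_d\succ\dots\succ y_1$. Then*
$$\mathbf E\log^-|p(X,Y)|\le\mathbf E\log^-|a(X)|+\sum_i\beta_i\,\varphi\big(S(Y_i\mid X,Y_{<i})\big).$$

**Proof.** Let $Y$ be scalar with $S(Y)=t<\infty$, and let $w\in\mathbb C$ and $0<s<1$. The Donsker–Varadhan inequality gives
$$s\,\mathbf E\log^-|Y-w|\le t+\log\frac1{2T}\int_{-T}^T\max(1,|y-w|^{-s})\,dy\le t+\log\Big(1+\frac1{1-s}\Big).$$
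With $s=(1+t)/(2+t)$ we get $\mathbf E\log^-|Y-w|\le\varphi(t)$.

In general, condition on $(X,Y_{<d})$ and factor $p$, as a polynomial in $y_d$, into its leading coefficient and $\beta_d$ linear factors. Apply the scalar bound to each linear factor and use the concavity of $\varphi$. The leading coefficient is handled by induction on $d$. ∎

For a set $\Lambda$ of $j$ multi-indices, let $\Delta_\Lambda(z_1,\dots,z_j)=\det(z_r^\alpha)_{r\le j,\,\alpha\in\Lambda}$. For an exchangeable sequence $Z_1,Z_2,\dots$ in $[-T,T]^D$ put

$$S(j)=S(Z_1,\dots,Z_j),\qquad V(j)=\min_\Lambda\mathbf E\log^-|\Delta_\Lambda(Z_1,\dots,Z_j)|.$$

The minimum is over sets of $j$ multi-indices of degree less than $j$. Extend $S$ and $V$ linearly between integers.

**Lemma 2. (Vandermonde determinants)**

*(a) If the $Z_r$ are iid and $S(1)\le T^C$, then $V(j)\le W_D(j)S(1)/D+O(\log T)$.*

*(b) Let $j$ be $D$-admissible, let $D'\ge1$, and let $D'W_D(j)\le D(n-1)$. Then $j\le n$. If the sequence has at least $n$ terms and $S(n)\le T^C$, then $D'V(j)\le S(n)+O(\log T)$.*

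**Proof.** Since $V(1)=0$, assume $j>1$. Let $J=\lceil j\rceil$ and $i\in\{J-1,J\}$.

Relabel the coordinates so that $\tau=S(Z_{2,1}\mid Z_{1,1})$ is the smallest of the numbers $S(Z_{2,q}\mid Z_{1,q})$. For $r\le J$, let $t_{r,q}$ be the value of $S$ for $Z_{r,q}$, given coordinates $1,\dots,q-1$ of $Z_1,\dots,Z_J$ and given $Z_{1,q},\dots,Z_{r-1,q}$. By exchangeability, $t_{r,q}$ is nondecreasing in $r$, and it is at least $\tau$ for $r\ge2$. Put
$$t=(\tau,t_{J,2},\dots,t_{J,D}),\qquad |t|=\sum_qt_q,\qquad d_{r,q}=t_q-t_{r,q}\ge0\quad(q\ge2).$$

Let $\Lambda$ consist of all multi-indices of degree less than $m$, together with those $b$ of degree $m$ for which $\alpha\cdot t$ is smallest. Here $m$ and $b$ are chosen so that $|\Lambda|=i$.

View $\Delta_\Lambda$ as a polynomial in the variables $z_{r,q}$ with $q\ge2$, ordered first by $q$ and then by $r$. By Laplace expansion, each of its monomials is $\prod_r\prod_{q\ge2}z_{r,q}^{\alpha_q(r)}$ for some enumeration $\alpha(1),\dots,\alpha(i)$ of $\Lambda$. Since $\Lambda$ is downward closed, the coefficient of this monomial is, up to sign, a product of ordinary Vandermonde determinants in the first coordinates. This product has $\sum_{\alpha\in\Lambda}\alpha_1$ factors $z_{r,1}-z_{r',1}$.

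Apply Lemma 1 to $\Delta_\Lambda$ and to each of these factors. For the enumeration belonging to the leading monomial, we get

$$V(i)\le\sum_{\alpha\in\Lambda}\alpha\cdot t-\sum_{r\le i}\sum_{q\ge2}\alpha_q(r)\,d_{r,q}+O(\log T).\tag{3}$$

On the $M=\binom{m+D-1}{D-1}$ multi-indices of degree $m$, the function $v(\alpha)=\alpha\cdot t-m|t|/D$ has mean zero. The same holds in each lower degree. Let $G(b)\le0$ be the sum of the $b$ smallest values of $v$. Then

$$\sum_{\alpha\in\Lambda}\alpha\cdot t=W_D(i)\,|t|/D+G(b).\tag{4}$$

For iid points $|t|=S(1)$, which proves (a).

For $D=1$ we have $V(j)\le W_1(j)\tau+O(\log T)$, $S(n)\ge(n-1)\tau$ and $W_1(j)\ge j-1$. This proves (b) in that case.

Now let $D\ge2$. Admissibility gives $m\ge10D^2$ and $\min(b,M-b)\ge4D^2M/m$ for both values of $i$. The mean degree in $\Lambda$ is at least $D(m-1)/(D+1)\ge D$. So $W_D(j)\ge Dj$, and hence $n\ge j+1\ge J$.

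Put $x=\max_qt_q-\tau$ and $d=\sum_{r=2}^J\sum_{q\ge2}d_{r,q}$. Each term of $d$ is at most $x$. By the chain rule, $S(J)=\sum_{r,q}t_{r,q}\ge(J-1)|t|-d$. Every further point adds at least $S(Z_J\mid Z_{<J})\ge|t|$. Thus

$$S(n)\ge(n-1)|t|-d.\tag{5}$$

We claim that $G(b)\le-DMx$. If $x>0$, choose $q$ with $t_q=\tau+x$, and let $\alpha'$ be $\alpha$ with coordinates $1$ and $q$ swapped. Sum over the multi-indices of degree $m$. Given $\alpha_1+\alpha_q=s$, the mean of $|\alpha_q-\alpha_1|$ is at least $s/2$. Therefore
$$2\sum|v(\alpha)|\ge\sum|v(\alpha)-v(\alpha')|=x\sum|\alpha_q-\alpha_1|\ge xMm/D.$$
The function $G$ is convex, vanishes at $0$ and $M$, and has minimum $-\frac12\sum|v|$. Consequently
$$G(b)\le-\frac{\min(b,M-b)}{2M}\sum|v|\le-\min(b,M-b)\,\frac{mx}{4D}\le-DMx,$$
as claimed.

For each $q\ge2$, at most $M$ elements of $\Lambda$ have $\alpha_q=0$, and at most one $r\le J$ exceeds $i$. So the double sum in (3) is at least $d-(D-1)(M+1)x\ge d-DMx$. With (4) and the claim, this gives
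$$V(i)\le W_D(i)|t|/D-d+O(\log T).$$
Interpolate in $i$, multiply by $D'$, and compare with (5). ∎

**Lemma 3. (Covariance determinants)** *Let $g$ be a scalar process as in (A1). Let $\Gamma(z)$ be its covariance matrix at points $z_{c,r}\in[-T,T]^D$, $r\le j_c$. For fixed sets $\Lambda_c$ of size $j_c$,*
$$\det\Gamma(z)^{1/2}\ge T^{-C}\prod_c|\Delta_{\Lambda_c}(z_{c,\cdot})|\prod_{c\ne c'}\prod_{r,r'}|z_{c,r}-z_{c',r'}|^2.$$

**Proof.** Choose a centred ball on which the spectral density is bounded below. Choose a real Schwartz function $\psi$ with Fourier support in this ball and with $\psi\ge1$ on $[-1,1]^D$. For $\alpha\in\Lambda_c$ set
$$u_{c,\alpha}(x)=\psi(x/T)\,x^\alpha\prod_{c'\ne c}\prod_{r'}|x-z_{c',r'}|^2.$$
These functions have Fourier support in the same ball and $L^2$ norm at most $T^C$. Their norms in the reproducing kernel Hilbert space are therefore at most $T^C$. So there are centred Gaussian variables with $\mathbf E[\xi_{c,\alpha}g(x)]=u_{c,\alpha}(x)$ and $\|\xi_{c,\alpha}\|_2\le T^C$.

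The Cauchy–Schwarz inequality for Gram determinants and Hadamard's inequality give
$$|\det(u_{c,\alpha}(z_{c',r}))|\le T^C\det\Gamma(z)^{1/2}.$$
The matrix on the left is block diagonal, and evaluating its blocks proves the lemma. ∎

## C. The lower bound

**Proposition B.** *Fix $A>0$. Every $Q\in\mathcal G_\iota$ with $\mathbf E_Q|F-\mu|^2\le AT/\lambda$ satisfies*
$$\mathbf{KL}(Q\|\pi)\ge\frac T2\sum_c\kappa(K_c)-C\log T,$$
*where $\kappa=\kappa_0$ if $\iota=0$, and $\kappa=\underline\kappa$ if $\iota=1$.*

**Proof.** We may assume $\mathbf{KL}(Q\|\pi)\le CT$. If there are several level sets, let $\eta$ be the smallest gap between the values $\mu_{(c)}$. Otherwise put $\eta=1$.

*Step 1: Truncation.* Let $E_1$ be the event that all entries of $h^{(1)}$ are bounded by $T$. For $l\ge2$, let $E_l$ be the event that the coordinates of $f^{(l)}$ and their first derivatives are bounded by $T$ on $[-T,T]^{D_{l-1}}$.

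We have $\pi(E_l^c)\le Ce^{-T^2/C}$. This follows from (A2) for $l=1$, and from the Borell–TIS inequality on unit cubes and a union bound for $l\ge2$. The inequality $Q(B)\log(1/\pi(B))\le\mathbf{KL}(Q\|\pi)+\log2$ then gives $Q(E_l^c)\le C/T$.

If $\iota=0$, add the events $\{dQ_l/d\pi_l\le e^{T^2}\}$, where $Q_l$ are the factors of $Q$. If $\iota=1$, add the event $\{|F-\mu|\le\eta/4\}$. By Markov's inequality each fails with probability at most $C/T$.

Condition $Q$ on the intersection $E$ of all these events. The new divergence is at most
$$\frac{\mathbf{KL}(Q\|\pi)+1}{Q(E)}-\log Q(E)\le\mathbf{KL}(Q\|\pi)+C.$$
The mean squared error at most doubles, and a product measure remains a product. We work with the conditioned measure from now on. All hidden values then lie in cubes $[-T,T]^{D_l}$, and the map from any such cube to the output is $CT^L$-Lipschitz.

*Step 2: Test points.* For each layer $l$ and level set $c$ we define an exchangeable sequence $Z^{(l)}_{c,1},Z^{(l)}_{c,2},\dots$, and we write $S_{l,c}$ and $V_{l,c}$ for its functions from Appendix B.

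- If $\iota=1$, order each $I_c$ uniformly at random, independently of everything else. List the hidden values $h^{(l)}_k$ in this order, using the same order in all layers.
- If $\iota=0$, let $\nu_{l,c}$ be the law of $h^{(l)}_k$ for $k$ uniform in $I_c$. Take iid samples from $\nu_{l,c}$, independent across $c$ and of all layers. Then $S_{l,c}(j)=jS_{l,c}(1)$, and $f^{(l+1)}(Z^{(l)}_{c,r})$ has law $\nu_{l+1,c}$.

Under the prior, each $h^{(l)}_k$ has a bounded density, by (A2) and stationarity. So for $\iota=0$ the law $\nu_{l,c}$ has density at most $e^{CT^2}$, and $S_{l,c}(1)\le CT^2$.

We claim that test points $Z,Z'$ from different level sets satisfy

$$\mathbf E\log^-|Z-Z'|=O(\log T).\tag{6}$$

For $\iota=1$, the Lipschitz bound gives $|Z-Z'|\ge T^{-L}/C$ almost surely.

For $\iota=0$, pass both points through the later layers. Except with probability $CT/\lambda$, the two outputs lie within $\eta/4$ of their targets, and then $|Z-Z'|\ge T^{-L}/C$ again. The density bound gives $Q(|Z-Z'|\le u)\le e^{CT^2}u$ for $u\le1$, so $\|\log^-|Z-Z'|\|_2\le CT^2$. By Cauchy–Schwarz, the exceptional event contributes $o(1)$. This proves (6).

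*Step 3: One layer.* If $Y$ lies in a cube and the measure $P$ has density at most $B$, then

$$S(Y)\le\mathbf{KL}(\operatorname{law}Y\,\|\,P)+\log B+O(\log T).\tag{7}$$

Apply this to $h^{(1)}$. Convexity and superadditivity of $S$ give, for both $\iota$,

$$\sum_cS_{1,c}(K_c)\le\mathbf{KL}_1+O(\log T).\tag{8}$$

Next let $Z$ collect the first $j_c$ test points of each level set at layer $l$, and put $Y=f^{(l+1)}(Z)$. For fixed $Z=z$, the prior density of $Y$ is at most $\prod_{q\le D_{l+1}}\det\Gamma_q(z)^{-1/2}$, where $\Gamma_q$ belongs to coordinate $q$.

Given the earlier layers, $Z$ is independent of $f^{(l+1)}$. By convexity and data processing, the expected divergence of the law of $Y$ given $Z$ from this prior law is at most $\mathbf{KL}_{l+1}$. Apply (7) conditionally on $Z$, and bound the determinants by Lemma 3 and (6). This gives

$$\sum_cS_{l+1,c}(j_c)\le S(Y\mid Z)\le\mathbf{KL}_{l+1}+D_{l+1}\sum_cV_{l,c}(j_c)+O(\log T).\tag{9}$$

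The outer terms are sums over $c$. Rounding each $j_c$ at random therefore extends the inequality between them to real $j_c\ge1$, with $j_c\le K_c$ when $\iota=1$.

*Step 4: Telescoping.* Let $n_{l,c}$ be the sequence that defines $\kappa(K_c)$. Lemma 2(a) for $\iota=0$, and Lemma 2(b) for $\iota=1$, give
$$D_{l+1}V_{l,c}(n_{l+1,c})\le S_{l,c}(n_{l,c})+O(\log T).$$
Starting from (8) and using (9), induction on $l$ yields
$$\sum_cS_{l,c}(n_{l,c})\le\mathbf{KL}_1+\dots+\mathbf{KL}_l+O(\log T).$$
The right side is $O(T)$, which supplies the hypothesis of Lemma 2(b) at the next step.

An output test point has mean squared distance at most $2AT/\lambda$ from $\mu_{(c)}$. The normal law maximizes entropy for a given second moment, so $S_{L+1,c}(1)\ge T/2-O(\log T)$. Superadditivity gives $S_{L+1,c}(n_{L+1,c})\ge\kappa(K_c)T/2-O(\log T)$. ∎

## D. Proof of Theorems 1, 2 and 4

Let $\bar y$ be the sample mean. Then
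$$\mathcal L_{\mathbb D}(F)-\mathcal L_{\mathbb D}(\mu)=\frac{|F-\mu|^2-2\langle F-\mu,\bar y-\mu\rangle}{2\sigma^2}.$$
By the law of the iterated logarithm and $\lambda\le N$, we have $\lambda|\bar y-\mu|^2=O(\log T)$ almost surely.

Put $e(Q)=\lambda\mathbf E_Q|F-\mu|^2/\sigma^2$, and let $\mathcal J(Q)$ be the objective in $\mathcal B_\iota(\lambda)$. The inequality $|\langle u,v\rangle|\le|u|^2/4+|v|^2$ gives, uniformly in $Q$,
$$\tfrac14e(Q)-O(\log T)\le\mathcal J(Q)-\mathbf{KL}(Q\|\pi)\le\tfrac34e(Q)+O(\log T).$$

Proposition A now gives the upper bounds in Theorems 1 and 2. It follows that an approximate minimizer has $e(Q_\lambda)\le CT$, so Proposition B gives the lower bounds.

When the two coefficients agree, the bounds on $\mathcal J(Q_\lambda)$ and on $\mathbf{KL}(Q_\lambda\|\pi)$ force $e(Q_\lambda)=O(\log T)$. Since $\mathcal L_{P_K}(F)-\mathcal L_{P_K}(\mu)=|F-\mu|^2/(2\sigma^2)$, Theorem 4 follows. ∎

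## E. Proof of Proposition 3 and Corollary 5

**Proof of Proposition 3.** The $j$-th multi-index has degree asymptotic to $(D!\,j)^{1/D}$. Hence $W_D'(j)\sim(D!\,j)^{1/D}$, and for both $\iota$,

$$n_{l+1}\sim\Big(\frac{(D_l+1)\,n_l}{D_{l+1}(D_l!)^{1/D_l}}\Big)^{D_l/(D_l+1)}.\tag{10}$$

The largest admissible number below $j$ is $(1-o(1))j$, so (10) also holds for the rounded recursion. This proves (b).

In (a), only the density needs proof. Fix $l$ with $D_l\ge2$, and let $g$ be the inverse of $n\mapsto n_{l+1}$. By the chain rule, $g'(j)\sim Cj^\beta$ for some $\beta>0$. Let $J_m$ be the interval of positions of degree $m$. The ratio of its endpoints tends to one, so $g'$ varies by a bounded factor on it.

The inadmissible part of $J_m$ consists of two intervals of relative length $O(1/m)$. Its image under $g$ thus contains $O(|g(J_m)|/m)+O(1)=o(|g(J_m)|)$ integers. The ratio of the endpoints of $g(J_m)$ also tends to one, so these integers have density zero. Take the union over $l$.

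Part (c) holds because $W_D^{-1}$ is strictly increasing and its slope tends to zero.

For (d), note that $W_D(j)=j-1$ on $[1,D+1]$ and $W_D(j)=2j-D-2$ on $[D+1,\binom{D+2}2]$. For $l\le L$, recursion (1) gives $n_l=l$ up to $l=D+1$, and $n_l=D+2-2^{D+1-l}$ afterwards. The last step gives $n_{L+1}=1+D(n_L+1)/2$. ∎

**Proof of Corollary 5.** The density of $h$ is the expectation of a product of normal densities. These are evaluated at $h_k$ for the initial values, and at $h_k-g_k$ for $k\ge1$, where $g_k$ is the value of the last hidden GP. For fixed $h$, the argument of this GP is independent of the GP. By stationarity, $g_k$ is centred normal with a fixed variance.

Jensen's inequality gives the lower bound in (A2). Bounding all factors by constants, except the one with the largest $|h_k|$, gives the upper bound. For $H=1$ we therefore have the model of Section 4 with $L=1$ and $D_1=1$, which proves (a).

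For (b), keep only the states $k=H,2H,\dots$. Their windows are disjoint, and they form a first layer of width $H$ that satisfies (A2). Data processing and Proposition B give the lower coefficient $\underline\kappa(\lfloor K/H\rfloor)$, computed with $L=1$ and $D_1=H$.

For the upper bound, use Appendix A with $\iota=0$ and anchor $0$, and make all $K+H-1$ entries of $h$ independent $\mathcal N(0,\delta_1^2)$. This gives the coefficient $\kappa_0((K+H-1)/H)$. Appendix D transfers both bounds to $\mathcal B_\iota$, and (10) gives their common asymptotics. ∎
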